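# Factor Correlation and the Limits of the Factor Zoo: Sharp Lower Bounds for Sparse Risk Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized estimators of the stochastic discount factor regress the mean returns of $N$ test assets on their covariances with $K$ factors, of which $S\le K/32$ are priced. Their error is usually stated at the LASSO rate $\sqrt{S\log K/N}$. With standardized factors, bounded average return variance and Gaussian pricing errors of fixed variance, we show that this rate cannot hold uniformly for any estimator, in any sequence of economies with $K\to\infty$. Let $L=\lceil S\log(K/S)\rceil$, and let $\pi_m$ be the variance share of the first $m$ principal components of the factors. In every economy, the worst-case error is at least of order $L/\sqrt{N\pi_L}$. With $T$ Gaussian observations and demeaned factors, estimators invariant to rotations of the assets also incur an error of order $\min\{1,\sqrt{L/(T\pi_T)}\}$, however large $N$ is. We construct economies that attain both bounds. On a class of well-conditioned economies we find the joint minimax rate in $N$ and $T$, which a cross-fitted Ordered-Weighted-LASSO attains. For a single priced factor, we obtain exact thresholds on the size of the zoo that can be searched.

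JEL classification: C13 C55 G12

Keywords: Factor Correlation, Factor Zoo, Minimax Lower Bound, Restricted Eigenvalue, LASSO, Stochastic Discount Factor

## 1 Introduction

A growing literature selects asset pricing factors by penalized cross-sectional regression. Sun (2023) argues that such a procedure must tolerate correlated factors, and applies the Ordered-Weighted-LASSO (OWL) to the risk prices of a linear stochastic discount factor (SDF). Corollary 2.2 of that paper gives the rate $\sqrt{S\log K/N}$. At that rate, a cross section of $N$ assets could search a zoo of almost exponential size.

In this paper, we ask what the best possible rate is. The answer depends on a feature that Sun's grouping theorem uses and the asymptotic theory does not: the regressors are covariances between returns and factors. A return of bounded variance cannot covary strongly with many unrelated factors. A large zoo must therefore be correlated, weakly loaded, or both. We quantify this in a Gaussian model with standardized factors, average return variance at most one, and $K\ge 32S$. Our contribution has three parts.

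First, we give a lower bound that holds in every economy, even when all moments are known. With pricing errors of variance $\sigma^2$, the worst-case error over sparse risk prices is at least of order $\sigma L/\sqrt{N\pi_L}$. The complexity $L\approx S\log(K/S)$ thus enters linearly, where the usual rate has its square root. The restricted eigenvalue is at most of order $\pi_L/L$, so it must vanish as the zoo grows. This does not contradict Sun's oracle inequality, in which that eigenvalue is explicit. It rules out treating the eigenvalue as a constant.

Second, we allow the moments to be estimated from $T$ periods with demeaned factors, as in Sun's application. For estimators invariant to rotations of the assets, we obtain a lower bound that no number of test assets removes. On a class of well-conditioned economies, we then determine the minimax rate over all estimators, up to absolute constants. Sun's estimator attains it when moments are known. When they are estimated, that estimator can be inconsistent while a cross-fitted version remains optimal.

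Third, we ask when a single priced factor with risk price $\theta$, such as the market, can be found. With known moments and the most favourable correlations, the threshold is $\log K\sim c_*\theta\sqrt N/\sigma$, where $c_*\approx0.402$. With uncorrelated factors, $T$ periods and invariant rules, it is $K\log K\sim\theta^2T^2/2$.

**Related literature**

This paper builds on minimax theory for sparse regression. Raskutti et al. (2011) and Bellec et al. (2018) obtain the rate $\sigma\sqrt{L/N}$ for well-conditioned designs. The closest result is that of Candès and Davenport (2013), who bound the squared error below by a multiple of $\sigma^2LK/\|C\|_F^2$ for every design $C$. From the return variances and factor correlations alone, this yields $\sigma^2L/(N\pi_1)$. Our bound is larger by the factor $L\pi_1/\pi_L\ge1$, which is of order $L$ whenever one principal component explains a fixed share of factor variance. We use the log-determinant form of Fano's method (see Aeron et al., 2010) and its distance-based version (Duchi and Wainwright, 2013). The optimization that defines $c_*$ also arises in the design of antenna arrays (Do et al., 2021), and our matching construction is a random spherical code (Shannon, 1959).

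This paper also relates to work on weak factors, including Kan and Zhang (1999), Kleibergen (2009), Anatolyev and Mikusheva (2022) and Giglio et al. (2025), and on penalized factor selection (Feng et al., 2020). In that work, weakness is a property that a factor may have. We show how much weakness the size of the zoo forces.

Finally, we borrow from the literature on many instruments. Averaging over rotations is used by Andrews and Stock (2007) and Mikusheva and Sun (2022) for one regressor. Sample splitting goes back at least to Angrist and Krueger (1995), and Schur et al. (2026) combine it with an $\ell_1$ penalty for a fixed number of regressors. Our handling of a non-convex corrected loss follows Loh and Wainwright (2012). To our knowledge, the bounds in terms of $\pi_L$ and $\pi_T$, the ceiling on the restricted eigenvalue and the joint minimax rate are new.

Section 2 gives the model and the lower bounds. Section 3 shows that they are attained. Section 4 treats a single priced factor, and Section 5 concludes. Proofs are in the Appendix.

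## 2 Methodology

Section 2.1 describes the constraint that a covariance matrix places on the design. Section 2.2 introduces the model, Section 2.3 states the lower bounds, and Section 2.4 discusses their scope. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $c$ denotes positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 2.1 Design matrix or covariance matrix?

Let $R$ be the $N\times1$ vector of excess returns and $f$ the $K\times1$ vector of factors. An *economy* is a joint covariance matrix of $(R,f)$, with blocks $\Sigma_R$, $\Sigma_f$ and $C=\mathrm{Cov}(R,f)$.

**Assumption 1** (Scale). *Every factor has variance one, and $\mathrm{tr}\,\Sigma_R\le N$.*

Sun (2023) also gives all factors the same variance. The bound on the average return variance is our addition, and its value only fixes the units. Let $\nu_1\ge\dots\ge\nu_K$ be the eigenvalues of $\Sigma_f$, and put

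$$\pi_m=\frac1K\sum_{k\le\min(m,K)}\nu_k .$$

Then $\pi_m\le 1$, and $\pi_m=\min(1,m/K)$ for uncorrelated factors.

**Lemma 1** (Covariance budget). *Under Assumption 1, the singular values $s_1\ge s_2\ge\cdots$ of $C$ satisfy, for $1\le m<K$,*

$$\sum_{k\le m}s_k\le\sqrt{NK\pi_m},\qquad \sum_{k>m}s_k^2\le \frac{NK\pi_m}{m}.$$

Proof: see Appendix A.

### 2.2 Model

An SDF proportional to $1-b^{0\prime}(f-\mathrm Ef)$ leads to equation (9) of Sun (2023),

$$\mu_R=Cb^0+\epsilon, \tag{1}$$

where $\mu_R$ collects the mean returns, $b^0$ the risk prices and $\epsilon$ the pricing errors.

**Assumption 2** (Sampling). *The vector $\epsilon$ is $\mathcal N(0,\sigma^2I_N)$, with $\sigma\ge0$. Given $\epsilon$, the pairs $(R_t,f_t)$, $t=1,\dots,T$, are i.i.d. Gaussian with the covariance matrix of the economy and $\mathrm ER_t=\mu_R$. We observe the returns $R_t$ and the demeaned factors $f_t-\bar f$, and $T\ge4$.*

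We write $T=\infty$ for the case in which $\mu_R$ and the economy are observed exactly. This is the setting of Sun's theorems.

**Assumption 3** (Sparsity). *The vector $b^0$ has at most $S\ge1$ non-zero entries, and $K\ge32S$.*

Assumptions 1–3 are in force from now on. Put $L=\lceil S\log(K/S)\rceil$, so that $\max(4,\log K)\le L<K$. Let $\mathcal B_r$ be the set of vectors with exactly $S$ non-zero entries, each equal to $\pm r/\sqrt S$. We say that $\hat b$ *locates* $b^0\in\mathcal B_r$ if

$$\|\hat b-b^0\|<r/4\quad\text{or}\quad\|\hat b-b^0\|_1<r\sqrt S/8 .$$

An estimator that fails to locate $b^0$ is therefore inaccurate in both norms.

### 2.3 Lower bounds for every economy

#### 2.3.1 The cross section

**Theorem 2.1** (Cross-sectional bound). *Let $\sigma>0$, $T\le\infty$ and $r>0$, and let $b^0$ be uniform on $\mathcal B_r$. In every economy, every estimator satisfies*

$$\mathbb P(\hat b\text{ locates }b^0)\le\frac{3r}{r_N}+\frac2L,\qquad r_N:=\frac{\sigma L}{\sqrt{N\pi_L}} .$$

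Proof: see Appendix B.1.

The estimator may know the economy. The bound therefore covers every penalty, weighting matrix and tuning rule.

**Corollary 2.1** (Restricted eigenvalue). *In every economy,*

$$\phi^2:=\min_{0<\|h\|_0\le2S}\frac{\|Ch\|^2}{N\|h\|^2}\le\frac{c\,\pi_L}{L}.$$

**Corollary 2.2** (The LASSO rate). *Let $\sigma>0$ be fixed, $K\to\infty$ and $S\sqrt{\log K/N}\to0$. Along any sequence of economies, no estimator satisfies either*

$$\|\hat b-b^0\|=O_p\big(\sqrt{S\log K/N}\big)\quad\text{or}\quad\|\hat b-b^0\|_1=O_p\big(S\sqrt{\log K/N}\big)$$

*uniformly over $S$-sparse $b^0$ with $\|b^0\|_1\le1$.*

Proofs: see Appendix B.2.

The restricted eigenvalue $\phi_0^2$ of Bickel et al. (2009) is at most $2\phi^2$, because the $S$ largest entries of a $2S$-sparse vector carry at least half of its squared norm. The version in Sun's Assumption 3 ranges over more supports and is no larger. Hence $\phi_0^2\le c/\log K$ in every economy, and $\phi_0^2\le c/K$ when the factors are uncorrelated.

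#### 2.3.2 The time series

For an $N\times N$ orthogonal matrix $O$, the map $R\mapsto OR$ defines a *rotation* of the economy. It leaves $C'C$, $\Sigma_f$ and the eigenvalues of $\Sigma_R$ unchanged. An estimator is *invariant* if it is unaffected when every $R_t$ is replaced by $OR_t$.

Let $\hat\mu$ and $\hat C$ be the sample analogues of $\mu_R$ and $C$. The criterion $\|\hat\mu-\hat Cb\|^2$ is invariant, and so is cross-validation over time with squared forecast errors. Sun's empirical procedure is therefore invariant.

**Theorem 2.2** (Time-series bound). *Let $\sigma\ge0$, $T<\infty$ and $0<r\le1$, and let $b^0$ be uniform on $\mathcal B_r$. In every economy, with any number of test assets, every invariant estimator satisfies*

$$\mathbb P(\hat b\text{ locates }b^0)\le\frac{3r^2}{r_T^2}+\frac{25}L,\qquad r_T:=\sqrt{\frac{L}{T\pi_T}} .$$

*Every other estimator satisfies the same bound in at least one rotation of the economy.*

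Proof: see Appendix B.3.

The reason is that invariant estimators see $\hat\mu$ only through $T-1$ linear measurements and one quadratic measurement. The linear ones capture at most a share $\pi_T$ of the signal, and the quadratic one adds only logarithmic information.

### 2.4 Discussion on the factor zoo

Both bounds weaken as the leading principal components explain more. For uncorrelated factors with $K\ge T$ they equal $\sigma\sqrt{LK/N}$ and $\sqrt{LK}/T$. With fixed $\sigma>0$, uniform consistency when $K\gg N$ thus *requires* factor correlation. The correlation that helps is low-rank structure in the whole zoo. It differs from the near-duplication of pairs addressed by Sun's grouping theorem, which we do not study.

Demeaning matters for Theorem 2.2. The means of traded factors equal their risk premia, and an estimator that uses them is outside the theorem. When $\mathrm Ef$ is unrestricted, as for non-traded factors, nothing is lost by demeaning. Under an independent prior $\mathrm Ef\sim\mathcal N(0,vI)$, observing $\bar f$ adds at most $\frac12\log\det(I+\Sigma_f/(Tv))$ to the mutual information, and this vanishes as $v\to\infty$.

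Our results concern large zoos, and we have not optimized the constants. They do not judge Sun's empirical findings, where $K=81$, $T=456$ and so $\pi_T=1$.

## 3 Attaining the bounds

This section gives a class of economies on which the minimax rate can be found, and compares two OWL estimators on it.

### 3.1 Design

For a $K\times K$ matrix $D$, let $\|D\|_{(S)}$ be the maximum of $|u'Dv|$ over $S$-sparse unit vectors $u,v$. For an integer $d\le K$, let $\mathcal E(d)$ be the class of economies with

$$\|\Sigma_f\|_{(S)}\le2,\qquad\|C'C\|_{(S)}\le\frac{2N}d,\qquad\|\Sigma_R\|\le1+\frac Nd, \tag{2}$$

$$\|Ch\|^2\ge\frac N{2d}\|h\|^2\quad\text{whenever}\quad\|h\|_1\le7\sqrt S\|h\|. \tag{3}$$

The restricted eigenvalue in this class is of order $1/d$. By Corollary 2.1, the class is empty unless $d$ is at least of order $L$.

Our examples are driven by $d$ latent shocks. Put $m=\min(N,d)$. Let $V$ be $d\times K$ with unit columns, $\Pi$ be $m\times d$ with orthonormal rows, and $B$ be $N\times m$ with orthonormal columns. Set

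$$f_t=V'g_t,\qquad R_t=\epsilon+\sqrt{N/m}\,B\Pi g_t,\qquad g_t\sim\mathcal N(Vb^0,I_d). \tag{4}$$

Then $C=\sqrt{N/m}\,B\Pi V$, and both Assumption 1 and equation (1) hold.

Sun's penalty is $\Omega_\omega(b)=\sum_i[\lambda_1+(K-i)\lambda_2]\,|b|_{[i]}$, where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$. Let $\hat C_1$ and $\hat C_2$ be the unbiased sample covariances from the two halves of the sample, each centred at its own mean. A *cross-fitted OWL estimator* $\tilde b$ is any local minimizer of

$$\tfrac12(\hat\mu-\hat C_1b)'(\hat\mu-\hat C_2b)+\Omega_\omega(b)\quad\text{subject to}\quad\|b\|\le1,\ \ \|b\|_1\le\sqrt S. \tag{5}$$

For $T=\infty$ we put $\hat\mu=\mu_R$ and $\hat C_1=\hat C_2=C$. Without its constraints, (5) is then Sun's estimator.

### 3.2 Results

Define

$$\rho^2=L\Big(1+\frac dT\Big)\tau^2,\qquad\tau^2=\frac1T+\frac d{NT}+\frac{\sigma^2d}N,\qquad\bar\rho=\min(\rho,1).$$

**Theorem 3.1** (Minimax rate). *There are absolute constants $c_0,c_1$ such that the following hold whenever $c_0L\le d\le K$, $N\ge c_0L$ and $\rho>0$.*

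*(a) The class $\mathcal E(d)$ contains economies of the form (4) with $\pi_k\asymp\min(1,k/d)$ for all $k$. For $d=K$ their factors are uncorrelated.*

*(b) For every estimator, there are an economy as in (a) and an $S$-sparse $b^0$ with $\|b^0\|\le1$ such that, with probability at least $1/4$,*

$$\|\hat b-b^0\|\ge\bar\rho/80\quad\text{and}\quad\|\hat b-b^0\|_1\ge\sqrt S\bar\rho/160 .$$

*(c) Let $\lambda_1=c_1\rho N/(d\sqrt S)$ and $0\le\lambda_2\le\lambda_1/K$. In every economy in $\mathcal E(d)$, and for every $S$-sparse $b^0$ with $\|b^0\|\le1$, with probability at least $1-ce^{-L}$,*

$$\|\tilde b-b^0\|\le c\bar\rho\quad\text{and}\quad\|\tilde b-b^0\|_1\le c\sqrt S\bar\rho .$$

*For $T=\infty$, Sun's estimator satisfies these bounds with $\rho$ in place of $\bar\rho$, for every $S$-sparse $b^0$.*

Proof: see Appendix B.4.

In the economies of part (a), $\rho\asymp r_N$ when $T=\infty$, and $\rho\asymp r_T$ when $\sigma=0$ and $N\ge d$. Theorems 2.1 and 2.2 and Corollary 2.1 are therefore sharp over the whole range $c_0L\le d\le K$. Table 1 lists the two ends of that range. The tuning in part (c) uses $S$, $d$ and $\sigma$, and we do not address adaptation.

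**Table 1. Minimax $\ell_2$ error on $\mathcal E(d)$, up to constants and truncation at one**

| | Most favourable correlation ($d\asymp L$) | Uncorrelated factors ($d=K$) |
|---|---|---|
| Known moments | $\sigma L/\sqrt N$ | $\sigma\sqrt{LK/N}$ |
| $T$ periods, $\sigma=0$, $N\ge d$ | $\sqrt{L/T}$ | $\sqrt{L/T}+\sqrt{LK}/T$ |

The next result shows that tuning cannot replace cross-fitting. It is a penalized form of the errors-in-variables bias studied by Shanken (1992).

**Proposition 3.1** (Plug-in OWL). *Let $\sigma=0$, $T\to\infty$ and $\log K=o(T)$, and fix $\theta^2=b^{0\prime}\Sigma_fb^0\in(0,1]$. Suppose that $d_R:=\mathrm{tr}\,\Sigma_R/\|\Sigma_R\|$ satisfies $d_R/\sqrt T\to\infty$. With probability tending to one, for all $\lambda_1,\lambda_2\ge0$, every minimizer $\hat b$ of $\frac12\|\hat\mu-\hat Cb\|^2+\Omega_\omega(b)$ satisfies*

$$\|\hat b-b^0\|_1\ge c\,\theta^2\frac{d_R}{T+d_R}.$$

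Proof: see Appendix B.5.

In (4) with $d=K\le N$ we have $d_R=K$. For bounded $S$, the plug-in estimator is then inconsistent in $\ell_1$ throughout the range $T\le K=o(T^2/\log T)$. The cross-fitted estimator is consistent throughout that range.

## 4 Which factor matters?

Sun's main empirical claim is that one factor, the market, can be picked out of the zoo. We study the simplest version of that task. Let $b^0=\theta e_j$, where $\theta\in(0,1]$ is fixed, $e_j$ is a coordinate vector and $j$ is uniform on $\{1,\dots,K\}$. A rule *succeeds* if it returns $j$. The *first-entry rule* returns the largest coordinate of $\hat C'\hat\mu$ in absolute value, which is the first factor on the LASSO path. Define

$$c_*=\max_{x>0}\frac{\log(1+x)}{2\sqrt x}\approx0.402,$$

where the maximum is attained at $x_*\approx3.92$.

**Theorem 4.1** (Largest searchable zoo). *Fix $\delta\in(0,1)$.*

*(a) Let $T=\infty$, let $\sigma>0$ be fixed, and let $N\to\infty$.*

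- *If $\log K\ge(1+\delta)c_*\theta\sqrt N/\sigma$, the success probability tends to zero for every rule and every sequence of economies.*
- *If $\log K\le(1-\delta)c_*\theta\sqrt N/\sigma$, it tends to one for the first-entry rule in suitable economies.*

*(b) Let $\Sigma_f=I_K$, $\sigma=0$ and $K,T\to\infty$.*

- *If $K\log K\ge(1+\delta)\theta^2T^2/2$, every invariant rule succeeds with probability at most $1/(1+\delta)+o(1)$, whatever the test assets.*
- *If $K\log K\le(1-\delta)\theta^2T^2/2$, the first-entry rule, which is invariant, succeeds with probability tending to one for suitable test assets.*

Proof: see Appendix B.6.

For comparison, Sun's sparsity assumption with $S=1$ permits any $K$ with $\log K=o(N)$.

## 5 Conclusion

In a cross-sectional asset pricing regression, the variance of returns limits how informative the design can be. Under Assumptions 1–3, no economy permits a worst-case error of smaller order than $\sigma S\log(K/S)/\sqrt N$. With known moments and $N\ge c_0L$, OWL reaches this rate in the economies of Theorem 3.1 with $d\asymp L$, so no other penalty improves on it there. With estimated moments the estimator can be improved, and cross-fitting makes it minimax optimal on $\mathcal E(d)$.

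The bounds of Section 2 allow a dominant common component in returns, while the class $\mathcal E(d)$ does not. Finding a matching estimator in that case, with data-driven tuning, is left for future research.

# Appendix

## A Auxiliary lemmas

We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $\mathsf h$ for differential entropy. Their standard properties are in Cover and Thomas (2006). Standard Gaussian tail and covering bounds are in Vershynin (2018).

*Proof of Lemma 1.* The joint covariance matrix is positive semidefinite, so

$$C=\Sigma_R^{1/2}W\Sigma_f^{1/2}\quad\text{for some }W\text{ with }\|W\|\le1. \tag{A.1}$$

Put $A=\Sigma_R^{1/2}W$, so that $\|A\|_F^2\le N$. Let $u_k,v_k$ be the singular vectors of $C$. By Cauchy–Schwarz and Ky Fan's maximum principle,

$$\sum_{k\le m}s_k=\sum_{k\le m}u_k'A\Sigma_f^{1/2}v_k\le\Big(\sum_{k\le m}\|A'u_k\|^2\Big)^{1/2}\Big(\sum_{k\le m}v_k'\Sigma_fv_k\Big)^{1/2}\le\sqrt{NK\pi_m}.$$

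Let $P$ project onto the first $m$ eigenvectors of $\Sigma_f$. Since $CP$ has rank at most $m$,

$$\sum_{k>m}s_k^2\le\|C(I-P)\|_F^2\le N\nu_{m+1}\le NK\pi_m/m.\qquad\square$$

**Lemma 2** (Fano). *If $b^0$ is uniform on $\mathcal B_r$, then*

$$\mathbb P(\hat b\text{ locates }b^0)\le\frac8{3L}\big[I(b^0;\hat b)+\log2\big].$$

*Proof.* Fix $a\in\mathbb R^K$ and round each coordinate to the nearest of $0,\pm r/\sqrt S$. Wherever the rounded vector differs from $b^0$, we have $|a_i-b_i^0|\ge r/(2\sqrt S)$. If $a$ locates $b^0$, there are therefore fewer than $S/4$ such coordinates. The support of the rounded vector then has at most $5S/4$ elements, of which at least $3S/4$ lie in the support of $b^0$. A union bound gives

$$\mathbb P(a\text{ locates }b^0)\le2^S\Big(\frac{5S}{4K}\Big)^{3S/4}\le\Big(\frac SK\Big)^{S/2}\le e^{-3L/8},$$

where we used $K\ge32S$ and $L\ge4$. Apply data processing to the indicator of this event, under the joint law of $(b^0,\hat b)$ and under the product of its marginals. This gives $I(b^0;\hat b)\ge(3L/8)\,\mathbb P(\hat b\text{ locates }b^0)-\log2$. □

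**Lemma 3** (Entropy of a quadratic). *If $X$ is a polynomial of degree at most two in a Gaussian vector, with variance $v^2>0$, then $\mathsf h(X)\ge\log v-1$.*

*Proof.* After diagonalization, $X$ is a constant plus a sum of independent terms of the form $p(\xi)=a\xi^2+b\xi$, with $\xi\sim\mathcal N(0,1)$. The entropy power inequality states that $e^{2\mathsf h}$ is superadditive over independent sums, so it suffices to treat one non-zero term.

Conditioning on the side of the vertex of $p$ on which $\xi$ falls, and changing variables, gives

$$\mathsf h(p(\xi))\ge\tfrac12\log(2\pi e)-\log2+\mathrm E\log|2a\xi+b| .$$

Put $w^2=4a^2+b^2\ge\mathrm{Var}\,p(\xi)$ and $Y=(2a\xi+b)/w$. Either $Y$ has standard deviation at least $1/2$, or $|\mathrm EY|>\sqrt3/2$. In both cases its density on $[-\frac12,\frac12]$ is at most one. Hence

$$\mathrm E\log|2Y|\ge\int_{-1/2}^{1/2}\log|2y|\,dy=-1 .$$

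It follows that $\mathsf h(p(\xi))\ge\log w+\frac12\log(2\pi e)-2\log2-1\ge\log w-1$. □

For vectors, put $\|h\|_\sharp=\|h\|+\|h\|_1/\sqrt S$, and let $\|w\|_{(S)}$ be the maximum of $|u'w|$ over $S$-sparse unit vectors $u$.

**Lemma 4** (Sparse norms). *(i) We have $|h'Dg|\le\|D\|_{(S)}\|h\|_\sharp\|g\|_\sharp$ and $|h'w|\le\|w\|_{(S)}\|h\|_\sharp$.*

*(ii) There is a set of at most $e^{2L}$ $S$-sparse unit vectors on which the maxima defining $\|D\|_{(S)}$ and $\|w\|_{(S)}$ are attained up to a factor of two.*

*Proof.* For (i), split $h$ into blocks of $S$ coordinates in decreasing order of magnitude. The Euclidean norm of each block after the first is at most the $\ell_1$ norm of its predecessor divided by $\sqrt S$. The block norms therefore sum to at most $\|h\|_\sharp$, and likewise for $g$. For (ii), take a $1/4$-net of the unit sphere on each support. The total size is at most $\binom KS9^S\le(9eK/S)^S\le e^{2L}$. □

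## B Proof of theorems

### B.1 Proof of Theorem 2.1

Put $x=r/r_N$. We may assume $x\le1$. The data depend on $b^0$ only through $\mu_R$, and $\mathrm Eb^0b^{0\prime}=(r^2/K)I$. The Gaussian law maximizes entropy for a given covariance, so

$$I(b^0;\hat b)\le I(b^0;\mu_R)\le\frac12\sum_k\log\Big(1+\frac{r^2s_k^2}{K\sigma^2}\Big).$$

Use $\log(1+y)\le\sqrt y$ for $k\le L$ and $\log(1+y)\le y$ for $k>L$. Lemma 1 with $m=L$ gives

$$I(b^0;\hat b)\le\frac{r\sqrt{N\pi_L}}{2\sigma}+\frac{r^2N\pi_L}{2\sigma^2L}=\frac L2(x+x^2)\le Lx .$$

Lemma 2 completes the proof. □

### B.2 Proof of Corollaries 2.1 and 2.2

Corollary 2.1 concerns the economy only, so we may take $\sigma=1$, $T=\infty$ and $r=r_N/12$. Let $\hat b$ be the least squares estimator over $\mathcal B_r$. By Theorem 2.1 and $L\ge4$, we have $\|\hat b-b^0\|\ge r/4$ with probability at least $1/4$.

A fixed $b\in\mathcal B_r$ fits at least as well as $b^0$ with probability at most $\exp(-\|C(b-b^0)\|^2/8)$. Since $|\mathcal B_r|\le e^{2L}$,

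$$\tfrac14\le\exp\big(2L-N\phi^2r^2/128\big).$$

Hence $\phi^2\le cL/(Nr^2)\le c\pi_L/L$.

For Corollary 2.2, note that $L^2/(S\log K)\to\infty$. Indeed, this ratio is at least $(\log K)/4$ if $S\le\sqrt K$, and at least $\sqrt K/\log K$ otherwise. Since $r_N\ge\sigma L/\sqrt N$, we can choose $r$ with

$$\sqrt{S\log K/N}=o(r),\qquad r=o(r_N),\qquad r\sqrt S\le1 .$$

Every element of $\mathcal B_r$ then has $\ell_1$ norm at most one, and the probability in Theorem 2.1 tends to zero. □

### B.3 Proof of Theorem 2.2

Let $\mathbf R$ be the $T\times N$ matrix of returns, and let $\tilde{\mathbf R}$ and $\tilde{\mathbf F}$ be the demeaned data matrices. Put $J=Tr^2\pi_T$. We show that, for every finitely supported prior with $\mathrm Eb^0b^{0\prime}=(r^2/K)I$ and $r\le1$,

$$I(b^0;\mathbf R\mathbf R',\tilde{\mathbf F})\le\frac J2+3\log(1+\sqrt J)+4. \tag{B.1}$$

This implies the theorem. Two matrices with the same $\mathbf R\mathbf R'$ differ by a rotation, so an invariant estimator is a function of $(\mathbf R\mathbf R',\tilde{\mathbf F})$. Since $3\log(1+\sqrt J)\le J/2+9/2$ and $J/L=r^2/r_T^2$, Lemma 2 gives the stated bound.

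For a general estimator, draw $O$ from the Haar measure. The law of $\mathbf RO'$ given $\mathbf R$ depends only on $\mathbf R\mathbf R'$. The bound therefore holds on average over $O$, and hence for some $O$.

*Step 1: reduction.* The pair $(\tilde{\mathbf R},\tilde{\mathbf F})$ is independent of $(b^0,\hat\mu)$, and we condition on it. The matrix $\mathbf R\mathbf R'$ is then a function of $\tilde{\mathbf R}\hat\mu$ and $Q=\|\hat\mu\|^2$.

Put $M=\Sigma_R/T+\sigma^2I$, with pseudo-inverse $M^+$. By (A.1), we may write

$$\hat\mu=M^{1/2}(\vartheta+\xi),\qquad\vartheta=(M^+)^{1/2}Cb^0,\qquad\xi\sim\mathcal N(0,I_N),$$

and we have $C'M^+C\preceq T\Sigma_f$. The $k$-th eigenvalue of $\Gamma=\mathrm E\vartheta\vartheta'$ is therefore at most $Tr^2\nu_k/K$. Its $T$ largest eigenvalues sum to at most $J$. The others are each at most $J/T$ and sum to at most $T$. Hence

$$\mathrm E\|P_0\vartheta\|^2\le J\ \text{ for every projection }P_0\text{ of rank at most }T,\qquad\|\Gamma\|_F\le\sqrt{J^2+J}\le J+\tfrac12. \tag{B.2}$$

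*Step 2: the linear measurements.* Let $P$ project onto the row space of $\tilde{\mathbf R}M^{1/2}$, which has dimension below $T$. Then $\tilde{\mathbf R}\hat\mu$ is a function of $U=P(\vartheta+\xi)$, and

$$I(b^0;U)\le\tfrac12\mathrm E\|P\vartheta\|^2\le J/2 .$$

*Step 3: the quadratic measurement.* Put $P^\perp=I-P$, $A=P^\perp MP^\perp$ and $l=P^\perp MU$. If $A=0$, then $l=0$ and $Q$ is a function of $U$, so we are done. Otherwise put $s=\|A\|_F+\|l\|$, which is a function of $U$, and

$$X=\frac{Q-U'MU-\mathrm{tr}A}{s}=\frac{(\xi'A\xi-\mathrm{tr}A)+2(l+A\vartheta)'\xi+\vartheta'A\vartheta+2l'\vartheta}{s}.$$

Given $(b^0,U)$, this is a quadratic polynomial in $P^\perp\xi$, which is independent of $(b^0,U)$. Its conditional standard deviation $v$ satisfies

$$s^2v^2=2\|A\|_F^2+4\|l+A\vartheta\|^2 .$$

Let $a=\|A\vartheta\|/\|A\|_F$, so that $\mathrm Ea^2\le\|\Gamma\|\le J$. The triangle inequality gives $v\le2(1+a)$. It also gives

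$$s\le(1+a)\big(\|A\|_F+\|l+A\vartheta\|\big)\le(1+a)sv ,$$

so $v\ge1/(1+a)$. By Lemma 3 and Jensen's inequality,

$$\mathsf h(X\mid b^0,U)\ge-\log(1+\sqrt J)-1 .$$

The vector $l$ lies in the fixed subspace $P^\perp M\,\mathrm{range}(P)$, whose projection $P_1$ has rank below $T$. The conditional mean of $X$ is therefore at most $\vartheta'A\vartheta/\|A\|_F+2\|P_1\vartheta\|$ in absolute value. By (B.2),

$$\mathrm E|X|\le\|\Gamma\|_F+2\sqrt J+2(1+\sqrt J)\le3(1+\sqrt J)^2 .$$

The Laplace law maximizes entropy for a given absolute moment, so $\mathsf h(X\mid U)\le\log(2e\,\mathrm E|X|)$. Hence

$$I(b^0;Q\mid U)=I(b^0;X\mid U)\le3\log(1+\sqrt J)+\log(6e^2).$$

Adding the bound of Step 2 proves (B.1). □

### B.4 Proof of Theorem 3.1

Put $\kappa=N/d$ and $H=C'C/\kappa$.

**Part (a).** We use the following form of the Johnson–Lindenstrauss lemma (Achlioptas, 2003; Dasgupta and Gupta, 2003). Let $A$ have $n$ rows. Suppose that it either has independent uniform entries $\pm1/\sqrt n$, or equals $\sqrt{d/n}$ times a Haar $n\times d$ matrix with orthonormal rows. Then, for fixed $x$ and $0<\varepsilon<1$,

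$$\mathbb P\big(\big|\|Ax\|^2-\|x\|^2\big|>\varepsilon\|x\|^2\big)\le2e^{-c\varepsilon^2n}.$$

If $d=K$, take $V=I$. Otherwise let $V$ have independent entries $\pm1/\sqrt d$. For large $c_0$, polarization and Lemma 4(ii) give $\|V'V-I\|_{(S)}\le1/256$ with probability at least $9/10$. Also $\|V\|^2\le cK/d$ with probability at least $9/10$ (Vershynin, 2018, Theorem 4.4.5). Fix a $V$ with both properties. Since $V'V$ has trace $K$ and rank at most $d$, we get $\pi_k\asymp\min(1,k/d)$.

Now let $\Pi$ be Haar distributed, so that $H=(d/m)V'\Pi'\Pi V$. The same argument gives $\|H-V'V\|_{(S)}\le1/256$ with probability at least $9/10$. On this event $\|H-I\|_{(S)}\le1/128$. Vectors in the cone of (3) have $\|h\|_\sharp\le8\|h\|$, so Lemma 4(i) gives (3). Since $\|\Sigma_R\|=N/m\le1+N/d$, condition (2) also holds.

**Part (b).** Keep $V$ fixed. Let $\Pi$ be Haar distributed and, independently, let $b^0$ be uniform on $\mathcal B_r$ with $r=\bar\rho/20$. Put $\beta=Vb^0$, so that $\|\beta\|^2\le2r^2\le1$.

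Let $\tilde{\mathbf G}$ be the demeaned $T\times d$ matrix of latent shocks, and let $P$ project onto its row space. Apart from the independent noise $(I-BB')\epsilon$, the data are a function of $(\tilde{\mathbf G},\Pi P,Y)$, where

$$Y=\sqrt{m/N}\,B'\hat\mu=\Pi\beta+\tau_0\xi,\qquad\tau_0^2=\frac1T+\frac{\sigma^2m}N .$$

Here $\xi\sim\mathcal N(0,I_m)$ is independent of $(\tilde{\mathbf G},\Pi)$. For $T=\infty$, replace this triple by $(\Pi,Y)$. Denote its law by $\mathbb P_\beta$, and note that $\tau_0^2d/m\ge\tau^2/2$. We claim that

$$\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le\frac{8\|\beta\|^2}{\tau^2(1+d/T)}. \tag{B.3}$$

If $d\le3T$, reveal $\Pi$. The divergence is then at most $m\|\beta\|^2/(2d\tau_0^2)\le\|\beta\|^2/\tau^2$, which implies (B.3).

If $d>3T$, the range of $P^\perp$ has dimension $d_0=d-T+1>2d/3>2T$. Given $\tilde{\mathbf G}$, let $O$ be an independent Haar orthogonal map of that range, extended by the identity. Then $\Pi O$ has the same conditional law as $\Pi$, and $\Pi OP=\Pi P$. Without changing $\mathbb P_\beta$, we may therefore replace $\beta$ by

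$$O\beta=P\beta+\|P^\perp\beta\|u,$$

where $u$ is uniform on the unit sphere of $\mathrm{range}(P^\perp)$.

After this replacement, reveal $\Pi$ and put $q=\|P^\perp\beta\|/\tau_0$, so that $q^2\le T$. Since $u$ has mean zero, the divergence given $(\tilde{\mathbf G},\Pi)$ equals

$$\frac{\|\Pi P\beta\|^2}{2\tau_0^2}+\mathrm{KL}(q\Pi u+\xi\,\|\,\xi).$$

The first term has expectation at most $mT\|\beta\|^2/(2d^2\tau_0^2)$. For the second, let $u_1,u_2$ be independent copies of $u$, and let $\zeta\sim\mathcal N(0,I_d)$. Then

$$\begin{aligned}\mathrm{KL}(q\Pi u+\xi\,\|\,\xi)&\le\log\mathrm E\exp(q^2u_1'\Pi'\Pi u_2)\\&\le\log\mathrm E\exp\Big(\frac{q^4\|\Pi u_1\|^2}{2d_0}\Big)\\&\le\log\mathrm E\exp\Big(\frac{q^4\|\Pi P^\perp\zeta\|^2}{2d_0^2}\Big)\\&\le-\frac m2\log\Big(1-\frac{q^4}{d_0^2}\Big)\le\frac{mq^4}{d_0^2}.\end{aligned}$$

The first line is $\mathrm{KL}\le\log(1+\chi^2)$. The second uses $\mathrm Ee^{w'u}\le e^{\|w\|^2/(2d_0)}$. The third is Jensen's inequality applied to the squared length of $P^\perp\zeta$. The last uses $\Pi P^\perp\Pi'\preceq I_m$ and $q^4/d_0^2\le1/4$.

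Since $q^4\le T\|\beta\|^2/\tau_0^2$, the total divergence is at most

$$\frac{11}4\cdot\frac{mT\|\beta\|^2}{d^2\tau_0^2}\le\frac{11}2\cdot\frac{T\|\beta\|^2}{d\tau^2}.$$

Together with $1+d/T\le4d/(3T)$, this proves (B.3).

Averaging (B.3) over the prior gives $I(b^0;\hat b)\le16Lr^2/\rho^2\le L/25$. By Lemma 2, $\hat b$ locates $b^0$ with probability at most $8/75+2/L<0.61$. The economy lies outside $\mathcal E(d)$ with probability at most $0.1$. So there are an economy as in (a) and a vector $b^0\in\mathcal B_r$ for which $\hat b$ fails with probability at least $1/4$.

**Part (c).** If $\rho>1$, the constraints in (5) give the claim for $\tilde b$. Assume therefore that $\rho\le1$, so that $L\le T$ and $L\tau^2\le1$. The gradient of the loss in (5) is $\kappa(Gb-y)$, where

$$G=\frac{\hat C_1'\hat C_2+\hat C_2'\hat C_1}{2\kappa},\qquad y=\frac{(\hat C_1+\hat C_2)'\hat\mu}{2\kappa}.$$

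*Step 1: deviations.* We show that, for an absolute constant $c_2$, with probability at least $1-ce^{-L}$,

$$\|G-H\|_{(S)}\le\Delta,\qquad\|y-Hb^0\|_{(S)}\le\Delta,\qquad\Delta:=c_2\rho. \tag{B.4}$$

The statistics $\hat C_1$, $\hat C_2$ and $\hat\mu$ are independent. Fix an $S$-sparse unit vector $u$, and let $n\ge T/5$ be the degrees of freedom in half $k$. Regressing $R_t$ on $u'f_t$ gives

$$X:=\hat C_ku/\sqrt\kappa=\alpha x+\eta,\qquad x=Cu/\sqrt\kappa,\qquad n\alpha\sim\chi_n^2. \tag{B.5}$$

Given $\alpha$, the vector $\eta$ is centred Gaussian with covariance $\alpha[(u'\Sigma_fu)\Sigma_R-Cuu'C']/(n\kappa)$. By (2), $\|x\|^2\le2$, and this covariance has norm at most $c\alpha\tau^2$ and trace at most $c\alpha d/T$.

Let $X_*=\alpha_*x_*+\eta_*$ be either $\hat C_{3-k}v/\sqrt\kappa$, for a fixed $S$-sparse unit vector $v$, or $\hat\mu/\sqrt\kappa$. In the second case $\alpha_*=1$, $x_*=Cb^0/\sqrt\kappa$, and the covariance of $\eta_*$ has norm at most $\tau^2$. In both cases $\|x_*\|^2\le2$, and $X_*$ is independent of $X$.

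By chi-square and Gaussian tail bounds, with probability at least $1-ce^{-5L}$,

$$|\alpha-1|+|\alpha_*-1|\le c\sqrt{L/T},\qquad\|X\|\le c\big(1+\sqrt{d/T}+\tau\sqrt L\big)\le c\sqrt{1+d/T},$$

$$|X'\eta_*|\le c\|X\|\tau\sqrt L,\qquad|\eta'x_*|\le c\tau\sqrt L .$$

On this event,

$$|X'X_*-x'x_*|=\big|X'\eta_*+\alpha_*\eta'x_*+(\alpha\alpha_*-1)x'x_*\big|\le c\rho .$$

A union bound over the at most $e^{4L}$ pairs from Lemma 4(ii) gives (B.4).

*Step 2: the estimator.* Take $c_1=6c_2$, so that $\lambda_1=6\kappa\Delta/\sqrt S$. Put $h=\tilde b-b^0$, and let $s_0$ be the support of $b^0$. We have

$$\Omega_\omega(b)=\lambda_1\|b\|_1+\lambda_2\sum_{i<j}\max(|b_i|,|b_j|).$$

The second term is non-decreasing in each $|b_i|$ and is $\lambda_1$-Lipschitz in $\ell_1$. Therefore

$$\Omega_\omega(b^0)-\Omega_\omega(\tilde b)\le2\lambda_1\|h_{s_0}\|_1-\lambda_1\|h_{s_0^c}\|_1\le\lambda_1\big(3\sqrt S\|h\|-\|h\|_1\big).$$

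The point $b^0$ is feasible, so the derivative of the objective at $\tilde b$ in the direction of $b^0$ is non-negative. By convexity of $\Omega_\omega$, this gives $\kappa h'(G\tilde b-y)\le\Omega_\omega(b^0)-\Omega_\omega(\tilde b)$. Using Lemma 4(i), (B.4) and $\|\tilde b\|_\sharp\le2$, we obtain

$$\begin{aligned}0\le h'Hh&=h'(G\tilde b-y)-h'(G-H)\tilde b+h'(y-Hb^0)\\&\le18\Delta\|h\|-6\Delta\|h\|_1/\sqrt S+3\Delta\|h\|_\sharp\\&=21\Delta\|h\|-3\Delta\|h\|_1/\sqrt S .\end{aligned}$$

Thus $\|h\|_1\le7\sqrt S\|h\|$, and (3) gives $\|h\|\le42\Delta$.

For $T=\infty$ we have $G=H$ and $y-Hb^0=C'\epsilon/\kappa$. In that case neither step uses $\rho\le1$, $\|b^0\|\le1$ or the constraints. This proves the last claim. □

### B.5 Proof of Proposition 3.1

Rescaling returns only rescales the tuning parameters, so take $\|\Sigma_R\|=1$. Put $\gamma=d_R/T$, $x=\hat Cb^0$ and $e=\hat C(\hat b-b^0)$. Optimality along the ray through $\hat b$ gives $\|\hat C\hat b\|^2\le\hat\mu'\hat C\hat b$. Expanding $\hat C\hat b=x+e$, we obtain

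$$x'(x-\hat\mu)\le\|\hat\mu-2x\|\,\|e\|. \tag{B.6}$$

Let $x_0=Cb^0$, so that $\|x_0\|\le\theta$ by (A.1). As in (B.5), $x=\alpha x_0+\eta$ with $\alpha=1+O_p(T^{-1/2})$. Given $\alpha$, the vector $\eta$ is centred Gaussian with covariance $\alpha(\theta^2\Sigma_R-x_0x_0')/T$. Independently, $\hat\mu\sim\mathcal N(x_0,\Sigma_R/T)$. Since $\|\Sigma_R\|_F^2\le d_R$ and $d_R/\sqrt T\to\infty$,

$$x'(x-\hat\mu)=\alpha\theta^2\gamma+O_p\big(T^{-1/2}+\sqrt{d_R}/T\big)=\theta^2\gamma\,(1+o_p(1)).$$

With probability tending to one, $\|\hat\mu-2x\|\le c\sqrt{1+\gamma}$. Every column of $\tilde{\mathbf F}$ has norm at most $2\sqrt T$, because $\log K=o(T)$. Also $\|\tilde{\mathbf R}\|\le2(\sqrt T+\sqrt{d_R})$, by the Chevet–Gordon bound $\mathrm E\|\tilde{\mathbf R}\|\le\sqrt T+\sqrt{d_R}$ and Gaussian concentration. On these events,

$$\|e\|=\|\tilde{\mathbf R}'\tilde{\mathbf F}(\hat b-b^0)\|/T\le c\sqrt{1+\gamma}\,\|\hat b-b^0\|_1 .$$

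None of the events depends on the tuning parameters. Substituting in (B.6) completes the proof. □

### B.6 Proof of Theorem 4.1

**Part (a), impossibility.** Put $z=\theta\sqrt N/\sigma$. Let $a_k$ be the eigenvalues of $\theta^2\Sigma_R/\sigma^2$, so that $\sum a_k\le z^2$. Work in the corresponding eigenbasis. By (A.1), the law $\mathbb P_j$ of $\mu_R/\sigma$ given $j$ is Gaussian with identity covariance and means $\sqrt{a_k}\,w_k$, where $w$ depends on $j$ and $\|w\|\le1$.

Put $t=c_*z$, $y_k=\max(1,a_k/t)$ and $\mathbb Q=\mathcal N(0,\mathrm{diag}(y_k))$. For $y\ge1$,

$$\log y\le2c_*\sqrt{y-1}\le c_*^2y+\frac{y-1}y .$$

Apply this to the coordinates with $y_k>1$, and use $a_k/y_k\le t$. Under $\mathbb P_j$, the log-likelihood ratio $\ell_j=\log(d\mathbb P_j/d\mathbb Q)$ then satisfies

$$\mathrm E\ell_j=\frac12\sum_k\Big[\log y_k-\frac{y_k-1}{y_k}+\frac{a_kw_k^2}{y_k}\Big]\le\frac12\Big(\frac{c_*^2z^2}t+t\Big)=c_*z,$$

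$$\mathrm{Var}\,\ell_j=\sum_k\Big[\frac12\Big(1-\frac1{y_k}\Big)^2+\frac{a_kw_k^2}{y_k^2}\Big]\le\frac{z^2}{2t}+t=O(z).$$

Let $\gamma=(1+\delta/2)c_*z$. The events on which a rule returns different indices are disjoint, so its success probability is at most

$$e^\gamma/K+\max_j\mathbb P_j(\ell_j>\gamma).$$

The first term tends to zero by assumption, and the second by Chebyshev's inequality.

**Part (a), attainability.** Use (4) with $d=\lceil z/\sqrt{x_*}\rceil$, which is at most $N$ for large $N$, and with $\Pi=I_d$. Draw the columns $V_i$ independently and uniformly on the unit sphere. The first-entry rule maximizes $(V_i'Y)^2/\|Y\|^2$, where

$$Y=B'\mu_R/\sigma=(z/\sqrt d)V_j+\xi,\qquad\xi\sim\mathcal N(0,I_d).$$

For $i=j$ this ratio tends in probability to $x_*/(1+x_*)$. For $i\ne j$ it has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. That law is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$, so the ratio exceeds $p$ with probability at most $(1-p)^{(d-1)/2}$.

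Since $\frac d2\log(1+x_*)=(1+o(1))c_*z$, we have $K(1-p)^{(d-1)/2}\to0$ for some $p<x_*/(1+x_*)$. The success probability averaged over $V$ thus tends to one. The same therefore holds for some deterministic sequence of matrices $V$.

**Part (b), impossibility.** The prior has $\mathrm Eb^0b^{0\prime}=(\theta^2/K)I$, so (B.1) applies with

$$J\le\theta^2T^2/K\le\frac{2\log K}{1+\delta}.$$

By Fano's inequality, the success probability is at most

$$\frac{J/2+3\log(1+\sqrt J)+4+\log2}{\log K}\le\frac1{1+\delta}+o(1).$$

**Part (b), attainability.** Take $N=K$ and $R_t=f_t$. Then $\hat\mu=\theta e_j+\xi/\sqrt T$, and $T\hat C$ is an independent standard Wishart matrix with $T-1$ degrees of freedom. Put $w=\hat\mu/\|\hat\mu\|$. In distribution, $\hat C'\hat\mu$ is a positive multiple of

$$Z=(\chi-w'\zeta)w+\zeta,$$

where $\chi^2\sim\chi^2_{T-1}$, $\chi>0$ and $\zeta\sim\mathcal N(0,I_K)$ are independent of each other and of $\xi$.

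Let $a=(\theta^2+K/T)^{-1/2}$. Since $\|\hat\mu\|=(1+o_p(1))/a$, we have $Z=(1+o_p(1))\,a(\theta\sqrt Te_j+\xi)+\zeta$, where the $o_p(1)$ term is a scalar. Therefore

$$Z_j=(1+o_p(1))\,a\theta\sqrt T+O_p(1),\qquad\max_{i\ne j}|Z_i|\le(1+a+o_p(1))\sqrt{2\log K}.$$

If $K/T\to\infty$, then $a\to0$ and $a\theta\sqrt T\sim\theta T/\sqrt K\ge\sqrt{2\log K/(1-\delta)}$. If $K/T$ is bounded, then $Z_j$ is of order $\sqrt T$ and the other coordinates are $O_p(\sqrt{\log T})$ uniformly. In both cases the rule succeeds with probability tending to one. Every subsequence has a further subsequence of one of these two kinds, which completes the proof. □
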